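# The Price of Weighted Entropy for Model Estimation in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

To learn the dynamics of a Markov decision process (MDP), an agent may maximize the entropy of its visitation frequencies, weighting each state-action pair by the noise of its transitions. Tarbouriech et al. (2020) proposed this heuristic, gave a regret bound of order $n^{-1/3}$ for it, and left its relation to the estimation error open. We determine this relation in the worst case. With $S$ states, $A$ actions, diameter $D$ and budget $n\ge \mathrm{poly}(D,S,A)$, regret $R\le 1$ and $\ell_1$ error $\varepsilon$ can be guaranteed together if and only if, up to logarithmic factors,
$$R\ \ge\ S\sqrt{A/n}\qquad\text{and}\qquad R\,\varepsilon^2\ \ge\ DS^2A/n .$$
The regret can thus be improved to a rate that does not depend on the diameter, but every improvement costs accuracy. Regret $n^{-1/3}$ forces error $n^{-1/3}$, and optimal regret forces error $n^{-1/4}$. We also show that the exact maximizer of the weighted entropy can be exponentially worse than the best allocation of samples, and we find the order of the exponent.

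## 1 INTRODUCTION

An agent without a reward needs another criterion to decide where to go. A popular choice is the entropy of its visitation frequencies (Hazan et al., 2019; Cheung, 2019; Tiapkin et al., 2023). Entropy is usually a means to an end, such as an accurate model of the environment. For that end, Tarbouriech et al. (2020) introduced a *weighted* entropy that favors state-action pairs with noisy transitions. Their algorithm WEIGHTED-MAXENT has regret $\tilde O(DS^{1/3}n^{-1/3}+D\sqrt{\Gamma SA/n})$ for this objective, where $\Gamma$ is the largest support of a transition. In their experiments it learned better models than a direct minimization of the error. They note that no explicit link between the two objectives is known.

Later work on model estimation took other routes. Tarbouriech et al. (2021) collect a prescribed number of samples from each pair, which gives error $\tilde O(\sqrt{DS^2A/n})$. Gu et al. (2026a,b) optimize power-law objectives at the rate $n^{-1/3}$. On the negative side, Viteri et al. (2026) exhibit an MDP in which state entropy prefers an uninformative action, but their example relies on an irreversible first move. In bandits, cumulative reward is known to conflict with estimation (Erraqabi et al., 2017; Simchi-Levi and Wang, 2023), also under KL regularization (arXiv:2612.14199). Our frontier has the same product form as that of Simchi-Levi and Wang. In those works, however, the reward is unrelated to estimation. We know of no lower bound, on either regret or error, for an entropy objective designed to serve model estimation.

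In this paper, we show that this objective competes with model estimation. Once the pairs that are cheap to visit supply enough entropy, an expensive pair is worth only exponentially few visits. Each further sample of it adds to the regret, so a regret guarantee limits the data that the agent can collect.

Our contributions are the following. **1)** We prove that regret $R$ forces error $\tilde\Omega(\sqrt{DS^2A/(nR)})$, whatever the algorithm and the estimator. When $D\gtrsim\log n$, this extends to a broad class of weights that includes the unweighted entropy. **2)** We show that the maximizer of the weighted entropy is suboptimal by a worst-case factor $\exp(\Theta(\kappa D\log S))$ when $A\le\mathrm{poly}(S)$, where $\kappa$ is the ratio of the largest to the smallest nonzero noise. **3)** We prove that the regret is at least $\tilde\Omega(S\sqrt{A/n})$. Finally, **4)** we give an algorithm that matches 1) and 3) along the whole frontier.

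## 2 PROBLEM FORMULATION

Let $\mathcal M$ be the class of MDPs with $S$ states, $A$ actions, any initial state, and diameter at most $D$. Thus any state can be reached from any other in at most $D$ expected steps. We index the $K:=SA$ state-action pairs by $i$. Pair $i$ has state $s(i)$ and unknown next-state law $p_i=(p_{ij})_j$. We write $e_s$ for the point mass at $s$, $|\lambda|$ for the total mass of $\lambda\in\mathbb R_+^K$, and
$$\operatorname{div}_p\lambda:=\sum_i\lambda_i\,(p_i-e_{s(i)}).$$
The stationary distributions form the set $\Lambda^{(p)}:=\{\lambda\ge0:|\lambda|=1,\ \operatorname{div}_p\lambda=0\}$. The letters $c,C$ denote positive absolute constants.

An algorithm follows one trajectory of $n$ steps, with empirical state-action frequency $\tilde\lambda_n$, and returns an arbitrary estimate $\hat p$. Its average and worst-case errors are
$$\mathcal E_n:=\mathbb E\,\frac1K\sum_i\|\hat p_i-p_i\|_1,\qquad \mathcal W_n:=\mathbb E\max_i\|\hat p_i-p_i\|_1 .$$
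We bound $\mathcal E_n$ from below and $\mathcal W_n\ge\mathcal E_n$ from above.

**Definition 1.** The *transitional noise* of a law $\mu$ on the states is $V(\mu):=S^{-1/2}\sum_j\sqrt{\mu_j(1-\mu_j)}\in[0,1]$, and $V_i:=V(p_i)$. A *weight rule* is a function $\omega\ge0$ on such laws that is invariant under permutations of the states. With $\phi(x):=x\log(1/x)$, its entropy and regret are
$$H_\omega(\lambda):=\sum_i\omega(p_i)\,\phi(\lambda_i),\qquad \mathcal R_n^\omega:=\max_{\Lambda^{(p)}}H_\omega-\mathbb E\,H_\omega(\tilde\lambda_n).$$

Up to a constant rescaling, Tarbouriech et al. (2020) use $\omega=V$. For this rule we write $H$ and $\mathcal R_n$, and we denote by $\lambda^\star$ a maximizer and by $H^\star$ its value. The following description of $\lambda^\star$ underlies our results (see App. A).

**Proposition 1.** *Let $M\in\mathcal M$ and $W:=\max_iV_i$. Some $\lambda\in\Lambda^{(p)}$ has all its entries at least $1/(K(D+1))$. Moreover, there is a function $h$ on the states, with $0\le h\le DW\log(eK)$, such that the numbers*
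$$g:=H^\star-\sum_iV_i\lambda_i^\star,\qquad \psi_i:=g+h(s(i))-p_ih$$
*satisfy $\lambda_i^\star=\exp(-1-\psi_i/V_i)$ if $V_i>0$, and $\psi_i\ge0$, $\psi_i\lambda_i^\star=0$ if $V_i=0$.*

**Discussion.** The number $\psi_i$ is the entropy lost elsewhere by playing $i$ once. The frequency $\lambda_i^\star$ decays exponentially in $\psi_i/V_i$. A pair is therefore starved if it is costly to play, or if its noise is moderately small.

## 3 THE COST OF MAXIMIZING ENTROPY

Our lower bounds use the following condition.

**Assumption 1.** $S\ge24$, $A\ge4$ is even, and $D\ge4\log_2S$.

### 3.1 The Hard Instances

On a set of $k$ states identified with $\mathbb Z_k$, the two *de Bruijn actions* move $s$ deterministically to $2s$ and to $2s+1$. They connect any two states in $\lceil\log_2k\rceil$ steps. Every state has in-degree two, so the uniform distribution on these $2k$ pairs is stationary.

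Let $S=(b+1)m$, where $b\ge3$ and $2b$ divides $m$. Split the states into blocks $P_1,\dots,P_b,Q$ of size $m$. We call $P:=\bigcup_kP_k$ the *field* and $Q$ the *pit*. The initial state $s^\circ$ lies in $Q$. Give each state a label $(k,\sigma)\in\{1,\dots,b\}\times\{+,-\}$, using every label equally often in every block.

Fix $\gamma\in[0,\frac12]$ and $\rho\in(0,1]$, and let $q:=2/D$. Arrange each block $J$ in $m/2$ couples. For signs $\xi\in\{\pm1\}^{m/2}$, let $u_J^\xi$ put masses $(1+\gamma\xi_l)/m$ and $(1-\gamma\xi_l)/m$ on the two states of couple $l$, as in Paninski (2008). We write $u_J^\sigma$ when all signs equal $\sigma$.

Two actions are de Bruijn actions, acting separately on $P$ and on $Q$. At a field state, half of the other $A-2$ actions are *safe* and half are *risky*. At a pit state, they are all *pit* actions. At a state with label $(k,\sigma)$ the laws are:

| Pair | Next-state law |
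|---|---|
| safe | $(1-q)\,u^\sigma_{P_k}+q\,u^\sigma_Q$ |
| pit | $q\,u^\sigma_{P_k}+(1-q)\,u^\sigma_Q$ |
| risky pair $i$ | $(1-\rho)\,e_{s^\circ}+\rho\big(q\,u^\sigma_{P_k}+(1-q)\,u_Q^{\xi_i}\big)$ |

The signs $\xi_i$ are the unknowns. The diameter is at most $1/q+\lceil\log_2S\rceil\le D$. Safe and pit laws are permutations of one another, so every weight rule gives them the same weight. When $\rho=1$, the risky pairs share this weight too.

The pit has fewer pairs than the safe part of the field, yet any policy spends at least as many steps on the former as on the latter. From the viewpoint of entropy the pit is already overvisited, and each risky action adds about $D/2$ steps there. Let $G:=\frac D8\log\frac b2$.

**Lemma 1.** *Suppose that safe and pit pairs have weight $w$, and that risky pairs have weights at most $w'\le w$. Let $\lambda$ be a stationary distribution, or $\mathbb E\tilde\lambda_n$ for some algorithm. Let $z$ be its mass on the risky pairs. Then $z\le2/D$ and*
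$$\max_{\Lambda^{(p)}}H_\omega-H_\omega(\lambda)\ \ge\ wGz-w'\phi(z).$$

### 3.2 Regret Versus Accuracy

The proofs for this section are in App. B.

**Theorem 1.** *Under Asm. 1, let $S$ be a multiple of $24$, $n\ge3$ and $R>0$.*

*1) If an algorithm has $\mathcal R_n\le R$ on all of $\mathcal M$, then on some $M\in\mathcal M$*
$$\mathcal E_n\ \ge\ \frac c{\log^2n}\min\Big\{1,\sqrt{\frac{DS^2A}{nR}}\Big\}.$$
*With $R=1$, this conclusion holds for every algorithm.*

*2) Let $\omega$ be a weight rule with $\omega(\mu)\ge w_0>0$ whenever $V(\mu)\ge\frac14$. If an algorithm has $\mathcal R_n^\omega\le w_0R$ on all of $\mathcal M$, then on some $M\in\mathcal M$*
$$\mathcal E_n\ \ge\ c\min\Big\{1,\sqrt{\frac{S^2A}{n\,(R/D+e^{-D/40})}}\Big\}.$$

**Consequences.** Fix $S,A,D$. The guarantee stated for WEIGHTED-MAXENT, taken at confidence level $1/n$, gives $R=\tilde O(n^{-1/3})$. Any algorithm with this guarantee has worst-case error $\tilde\Omega(n^{-1/3})$, however its data are processed. Conversely, an algorithm with error $\tilde O(n^{-1/2})$ throughout $\mathcal M$ has worst-case regret $\tilde\Omega(1)$. Part 2) shows that when $D\ge40\log n$, no other such rule removes the conflict.

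These instances are easy to explore. The uniformly random policy gives every pair a stationary frequency $\Omega(1/(DSA))$.

### 3.3 The Exact Maximizer

Tarbouriech et al. (2020) measure the asymptotic quality of a stationary distribution by $\mathcal L(\lambda):=K^{-1}\sum_{i:V_i>0}V_i/\sqrt{\lambda_i}$. For an MDP with at least one noisy pair, define
$$\mathrm{price}(M):=\frac{\mathcal L(\lambda^\star)}{\min_{\Lambda^{(p)}}\mathcal L},\qquad \kappa(M):=\frac{\max_iV_i}{\min_{i:V_i>0}V_i}.$$
The noisy coordinates of $\lambda^\star$ are unique by strict concavity, so the price is well defined.

**Theorem 2.** *Every such $M\in\mathcal M$ satisfies*
$$\log\mathrm{price}(M)\le\tfrac12+\tfrac12\kappa(M)(D+1)\log(eSA).$$
*Conversely, under Asm. 1 with $S=2b(b+1)$, for every $\kappa\ge1$ there is $M\in\mathcal M$ with $\kappa(M)=\kappa$ and*
$$\log\mathrm{price}(M)\ge\tfrac1{16}\kappa D\log\tfrac b2-\log\big(13\kappa\sqrt{D+1}\big).$$

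For large $S$ and $A\le\mathrm{poly}(S)$, both bounds are of order $\kappa D\log S$. The heterogeneity of the noise, which motivates the weights, thus multiplies the worst-case exponent.

## 4 OPTIMAL REGRET FOR THE WEIGHTED ENTROPY

### 4.1 A Lower Bound

We now ask how small the regret can be if accuracy is ignored. The proofs for this section are in App. C.

**Theorem 3.** *Under Asm. 1, if $n\ge3S^2A\log(SA)$, then every algorithm satisfies, on some $M\in\mathcal M$,*
$$\mathcal R_n\ \ge\ \frac c{\log^4(SA)}\,S\sqrt{\frac An}.$$

The difficulty lies in the unknown weights. We hide one pair whose noise is much larger than that of the others, although $n/K$ samples do not reveal this. The construction uses moment matching, a method developed for the estimation of entropy and power sums (Jiao et al., 2015; Wu and Yang, 2016).

### 4.2 The Algorithm

For ordinary rewards, the average regret is at least of order $\sqrt{DSA/n}$ (Jaksch et al., 2010). Noise weights avoid this barrier. To first order, the error in $\hat p_i$ is proportional to $V_i$, and so is the curvature of $H$ in $\lambda_i$. Errors in the dynamics therefore cause only a lower-order loss in planning. (Tiapkin et al., 2023, exploit the curvature of entropy in the episodic setting.)

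The plan must also be executed without any mixing assumption. We give each pair a quota and serve the actions of a state in a deterministic rotation, as in a rotor walk (Holroyd and Propp, 2010). A small tolerance on the quotas ensures that the agent rarely has to relocate.

For initialization we use GOSPRL. By Thm. 1 of Tarbouriech et al. (2021), with probability $1-\delta$ it collects $n_0$ samples of every pair of an unknown $M\in\mathcal M$ within $\tilde O(DKn_0+D^{3/2}S^2A)$ steps. The hidden factors are logarithmic in all parameters, including $1/\delta$.

**Algorithm 1.** *Input:* $n$ and $n_0$. Set $\alpha:=n^{-1/3}$ and $\ell:=6\log n$. Ratios with a zero denominator are $+\infty$.

1. Run GOSPRL with $\delta=1/n$ until every pair has $n_0$ samples.
2. While the number $n'$ of remaining steps is at least $n^{2/5}$, run an episode.
   - Freeze the counts $T_i$ and the empirical model $\hat p$. Set $V_i^+:=V(\hat p_i)+2\sqrt{S\ell/T_i}$ and $Z(\lambda):=\sum_i\lambda_i/T_i$.
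   - Let $\hat\lambda$ maximize $\sum_iV_i^+\phi(\lambda_i)+n^{2/5}Z(\lambda)$ over $\Lambda^{(\hat p)}$.
   - Set $\tau:=\min\{n'/2,\ \min_iT_i/\hat\lambda_i\}$, the quotas $\nu:=\tau\hat\lambda$, and counters $X_i:=0$. The current *progress* of state $s$ is $x_s:=\min\{1+\alpha,\ \min_aX_{s,a}/\nu_{s,a}\}$.
   - Repeat the following while some state has progress below $1$. If the current state $s$ has $x_s<1+\alpha$, play an action minimizing $X_{s,a}/\nu_{s,a}$ and increment its counter (a *scheduled step*). Otherwise, choose a state with progress below $1$ and follow the shortest-path policy of $\hat p$ until it is reached (a *trip*).
3. Play arbitrarily until step $n$ and return the empirical model.

The algorithm halts at step $n$ in any case, and it plays arbitrarily if a required shortest-path policy does not exist.

### 4.3 The Frontier

**Theorem 4.** *Let $S,A\ge2$, $n\ge(DSA)^C$ and $n^{2/5}\le n_0\le n/(DSA\log^Cn)$. On every $M\in\mathcal M$, Alg. 1 satisfies*
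$$\mathcal R_n\le C\,S\sqrt{\frac{A\log^3n}n}+\tilde O\Big(\frac{DSA\,n_0}n\Big),\qquad \mathcal W_n\le C\sqrt{\frac{S\log n}{n_0}} .$$

The choice $n_0=\lceil n^{2/5}\rceil$ needs no knowledge of $D$ and makes the second regret term negligible. The choice $n_0=\tilde\Theta(nR/(DSA))$ gives regret $R$ and error $\tilde O(\sqrt{DS^2A/(nR)})$. Together with Thms. 1 and 3, this yields our main result.

**Corollary 1.** *Under Asm. 1, let $S$ be a multiple of $24$ and $n\ge(DSA)^C$. The minimax regret on $\mathcal M$ is $\tilde\Theta(S\sqrt{A/n})$. For $CS\sqrt{A\log^3n/n}\le R\le1$, the minimax error among algorithms with regret at most $R$ on $\mathcal M$ is $\tilde\Theta(\sqrt{DS^2A/(nR)})$, for both $\mathcal E_n$ and $\mathcal W_n$.*

**Limitations.** These are worst-case statements, and they are compatible with the good empirical behavior of WEIGHTED-MAXENT on particular domains. The regret bound of Thm. 4 holds in expectation. Its exponent $C$ is large, and we have not determined the frontier for smaller budgets.

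## 5 CONCLUSION

We characterized the regret and the model error that can be guaranteed together. The regret for the weighted entropy can be lowered to $\tilde\Theta(S\sqrt{A/n})$ and no further. Requiring regret $R$ multiplies the worst-case sample complexity of model estimation by $1/R$, up to logarithmic factors.

## References

- A. D. Barbour and P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.
- W. C. Cheung. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466, 2019.
- A. Erraqabi, A. Lazaric, M. Valko, E. Brunskill, and Y.-E. Liu. Trading off rewards and errors in multi-armed bandits. *AISTATS*, 2017.
- X. Gu, U. Mitra, and T. Javidi. From relative entropy to minimax: A unified framework for coverage in MDPs. arXiv:2601.11890, 2026a.
- X. Gu, U. Mitra, and T. Javidi. κ-Explorer: Minimax active model estimation in MDPs. arXiv:2602.20404, 2026b.
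- E. Hazan, S. Kakade, K. Singh, and A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.
- A. E. Holroyd and J. Propp. Rotor walks and Markov chains. In *Algorithmic Probability and Combinatorics*, 2010.
- T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.
- J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.
- Regret, regularization, and inference: A three-dimensional trade-off in online experimental design. arXiv:2612.14199, 2026.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- D. Simchi-Levi and C. Wang. Multi-armed bandit experimental design: Online decision-making and adaptive inference. *AISTATS*, 2023.
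- J. Tarbouriech, S. Shekhar, M. Pirotta, M. Ghavamzadeh, and A. Lazaric. Active model estimation in Markov decision processes. *UAI*, 2020.
- J. Tarbouriech, M. Pirotta, M. Valko, and A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. *NeurIPS*, 2021.
- D. Tiapkin et al. Fast rates for maximum entropy exploration. *ICML*, 2023.
- S. W. Viteri, L. Gomezjurado Gonzalez, and C. Barrett. When do intrinsic rewards lead to exploration? arXiv:2610.02159, 2026.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

## A Proofs in Sect. 2

*Proof of Prop. 1.* Playing $i$, returning to $s(i)$ by a shortest path, and repeating gives a stationary distribution with $\lambda_i\ge1/(D+1)$. Averaging over $i$ proves the first claim.

The constraints defining $\Lambda^{(p)}$ are affine and have a positive solution, so Lagrange multipliers exist (Rockafellar, 1970, Thm. 28.2). That is, for some $g$ and $h$, the vector $\lambda^\star$ maximizes over $\mathbb R_+^K$ the function
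$$H(\lambda)+\langle h,\operatorname{div}_p\lambda\rangle-g|\lambda|=\sum_i\big(V_i\phi(\lambda_i)-\psi_i\lambda_i\big).$$
Maximizing each coordinate gives the stated conditions. They imply $\psi_i\lambda_i^\star=V_i(\phi(\lambda_i^\star)-\lambda_i^\star)$, and summing over $i$ gives the formula for $g$.

In particular $g\le W\log K$. Since $\lambda_i^\star\le1$, we also have $\psi_i\ge-W$. Hence $p_ih-h(s(i))\le W\log(eK)$ for every $i$. Optional stopping along a shortest path from $s$ to $s'$ yields $h(s')-h(s)\le DW\log(eK)$. Finally, shift $h$ so that its minimum is zero. ∎

## B Proofs in Sect. 3

There are $K_1:=bm(A-2)/2\ge3K/16$ safe pairs, as many risky pairs, and $2K_1/b$ pit pairs. Asm. 1 implies $D\ge16$, so $q\le\frac18$.

*Proof of Lem. 1.* Let $x$ and $y$ be the masses of $\lambda$ on the safe and the pit pairs. The flow into $Q$ is at least $qx+(1-q)z$, and the flow out of $Q$ is $qy$. The inflow equals the outflow if $\lambda$ is stationary. If $\lambda=\mathbb E\tilde\lambda_n$, it is at most the outflow, because the trajectory starts in $Q$. Therefore
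$$y\ge x+(D/2-1)z,\tag{1}$$
and $y+z\le1$ gives $z\le2/D$.

Let $\theta:=(x+y+z)/2\le\frac12$. Define $\lambda^0$ by spreading mass $\theta$ uniformly on the safe pairs, $\theta$ on the pit pairs, and $1-2\theta$ on the de Bruijn pairs. The labels are balanced, so the safe and pit pairs together send mass $\theta$ uniformly to $P$ and mass $\theta$ uniformly to $Q$. Hence $\lambda^0\in\Lambda^{(p)}$.

Within a group of pairs of given total mass, $\sum\phi(\lambda_i)$ is largest when the mass is uniform. So the de Bruijn pairs contribute at least as much to $H_\omega(\lambda^0)$ as to $H_\omega(\lambda)$, which settles the case $\theta=0$. The risky pairs contribute at most $w'z\log K_1+w'\phi(z)$ to $H_\omega(\lambda)$. For the other two groups we use $t\log(k/t)\le t\log(k/\theta)+\theta-t$. Their contribution to $(H_\omega(\lambda^0)-H_\omega(\lambda))/w$ is then at least
$$(\theta-x)\log\frac{K_1}\theta+(\theta-y)\log\frac{2K_1}{b\theta}-z\ =\ z\log\frac{K_1}\theta+(y-\theta)\log\frac b2-z .$$
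By (1), $y-\theta\ge(D/4-1)z$. Also $(D/8-1)\log\frac b2\ge\log\frac32>1-\log2$. The displayed quantity is thus at least $z(\log K_1+G)$. Since $w'\le w$, the lemma follows. ∎

**Lemma 2.** *Let $b=3$ and fix $\rho$. Suppose that an algorithm has expected risky frequency at most $z_0$ for all $\gamma$ and all signs. Then, for some $\gamma$ and some signs, $\mathcal E_n\ge c\rho\min\{1,\sqrt{S^2A/(nz_0)}\}$.*

*Proof.* We use Assouad's method, with all signs $\xi_{i,l}$ drawn uniformly at random. Put $a:=\rho(1-q)/m$. Flipping $\xi_{i,l}$ changes two entries of $p_i$ by $2a\gamma$, and both entries are at least $a/2$. The KL divergence between the two versions of $p_i$ is at most their $\chi^2$ divergence, which is at most $16a\gamma^2$.

Let $T_i$ be the final count of pair $i$. By the chain rule and Pinsker's inequality, the two trajectory laws are at total variation distance at most $\sqrt{8\rho\gamma^2\,\mathbb E_\xi T_i/m}$. By Jensen's inequality, the average of this distance over $\xi,i,l$ is at most $\sqrt{8\rho\gamma^2nz_0/(mK_1)}$. This is at most $\frac12$ for
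$$\gamma:=\min\Big\{\tfrac12,\sqrt{mK_1/(32\rho nz_0)}\Big\}.$$
On couple $l$, the two versions of $p_i$ are $4a\gamma$ apart in $\ell_1$. The expected loss on this couple, averaged over the two versions, is therefore at least $2a\gamma(1-\mathrm{TV})$. Summing over the $K_1m/2$ couples, the average of $\mathcal E_n$ is at least $(K_1/K)\,\rho(1-q)\gamma/2$. We conclude using $mK_1\ge3S^2A/64$ and $\rho\le1$. ∎

*Proof of Thm. 1.* Take $b=3$ and $m=S/4$, so that $G\ge D/20$. A safe law has $m$ entries in $[\frac7{16m},\frac14]$. Its noise is therefore at least $\frac12\sqrt{\frac7{16}\cdot\frac34}>\frac14$.

Suppose the regret is at most $R'$. By concavity, $\mathbb EH_\omega(\tilde\lambda_n)\le H_\omega(\mathbb E\tilde\lambda_n)$, so Lem. 1 gives $z\,(wG-w'\log(1/z))\le R'$. Distinguishing whether $w'\log(1/z)$ exceeds $wG/2$, we get
$$z\le\max\Big\{\frac{2R'}{wG},\ \exp\Big(-\frac{wG}{2w'}\Big)\Big\}.\tag{2}$$

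For 2), take $\rho=1$, so that $w'=w\ge w_0$. Then (2) gives $z\le40R/D+e^{-D/40}$, and Lem. 2 applies.

For 1), take $\rho=(20\log n)^{-2}$. In a risky law, the entry at $s^\circ$ contributes at most $\sqrt\rho$ to the noise. By Cauchy–Schwarz, so do the other entries together. We may thus take $w'=1/(10\log n)\le\frac14\le w$. Then (2) gives $z\le\max\{160R/D,1/n\}$, and Lem. 2 applies again. Without any hypothesis on the regret, use $z\le2/D$ instead. ∎

*The uniform policy.* Under uniform play, the agent leaves $P$ with probability at least $\frac{A-2}{2A}$ per step, and leaves $Q$ with probability $q\frac{A-2}A$. So $Q$ has stationary mass at least $\frac12$. The pit actions then give each state of $Q$ mass $\Omega(1/m)$, and in turn each state of $P$ mass $\Omega(q/S)$. This proves the claim made after Thm. 1.

*Proof of Thm. 2.* By Prop. 1, $\psi_i\le(D+1)W\log(eK)$. Every noisy pair therefore has $\lambda_i^\star\ge\exp(-1-\kappa(M)(D+1)\log(eK))$. Since $\min\mathcal L\ge K^{-1}\sum_iV_i$, the upper bound follows.

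For the lower bound, take $m=2b$ and $\gamma=0$, and let $w$ be the noise of the safe pairs. The common noise of the risky pairs is continuous in $\rho$, and equals $0$ at $\rho=0$ and $w$ at $\rho=1$. Choose $\rho$ so that it equals $w/\kappa$. Lem. 1 applied to $\lambda^\star$ gives $z\le e^{-\kappa G}$. By convexity and by the first claim of Prop. 1, respectively,
$$\mathcal L(\lambda^\star)\ge\frac{K_1}K\cdot\frac w\kappa\sqrt{\frac{K_1}z},\qquad \min\mathcal L\le w\sqrt{K(D+1)}.$$
The ratio is at least $(3/16)^{3/2}e^{\kappa G/2}/(\kappa\sqrt{D+1})$, and $(3/16)^{3/2}>1/13$. ∎

## C Proofs in Sect. 4

### C.1 Proof of Thm. 3

Set $L:=\lceil\log_2K\rceil+4\le3\log K$, $K':=S(A-2)$, $T:=\lceil8n/K'\rceil$ and $\theta:=1/(4TL^2)$. Then $K'\ge48$ and $8SL\le T\le17n/K$.

① **First**, we define $\eta\in(0,1)$ and two laws $\mu_0,\mu_1$ on $[0,L^2]$, with $\mu_1$ supported on $[\eta,L^2]$. If $S<2^{20}L^5$ (the *small case*), let $\eta:=1/S$, $\mu_0:=\delta_0$ and $\mu_1:=\delta_\eta$.

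Otherwise let $\sqrt\eta:=2^{-11}L^{-2}$. Lagrange interpolation gives coefficients $a_0,\dots,a_L$ such that $f(\eta)=\sum_ka_kf(k^2)$ for all polynomials $f$ of degree at most $L$. Here $a_0=\prod_{l=1}^L(1-\eta/l^2)>0$. For $k\ge1$,
$$|a_k|\le\frac\eta{k^2}\prod_{1\le l\le L,\ l\ne k}\frac{l^2}{|l^2-k^2|}=\frac\eta{k^2}\cdot\frac{2\,(L!)^2}{(L-k)!\,(L+k)!}\le\frac{2\eta}{k^2}.$$
The measures $\sum_ka_k^+\delta_{k^2}$ and $\delta_\eta+\sum_ka_k^-\delta_{k^2}$ have the same mass, which is at least $1$. Normalize them to obtain $\mu_0$ and $\mu_1$. These laws share their first $L$ moments, and $\mathbb E\sqrt Y\le2\eta L$ for $Y\sim\mu_0$.

② **Second**, we define a random MDP. Two actions are de Bruijn actions on the whole state space, so the MDP belongs to $\mathcal M$. Each of the other $K'$ pairs $i$ moves to $j\ne s(i)$ with probability $\theta Y_{ij}$, and otherwise stays in place. Its probability of moving is at most $S\theta L^2\le1/(32L)$. One of these pairs, $I$, is chosen uniformly. Given $I$, the $Y_{ij}$ are independent, with law $\mu_1$ if $i=I$ and $\mu_0$ otherwise. Then
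$$V_I\ge v:=\tfrac12\sqrt{S\theta\eta},\qquad V_i\le2\sqrt{\theta/S}\sum_j\sqrt{Y_{ij}}.$$
We claim that
$$\mathbb E\max_{i\ne I}V_i\cdot\log K\le v/64.\tag{3}$$
In the small case the left side is zero. Otherwise, under $\mu_0$ the variable $\sqrt Y/L$ lies in $[0,1]$ and has mean at most $2\eta$, so $\mathbb Ee^{\sqrt Y/L}\le e^{4\eta}$. The exponential-moment bound on a maximum gives $\mathbb E\max_{i\ne I}\sum_j\sqrt{Y_{ij}}\le L(4\eta S+L)$. The left side of (3) is thus at most $v\,\big(16L^2\sqrt\eta+4L^3/(S\sqrt\eta)\big)\le v/64$.

③ **Third**, we show that the first $T$ outcomes of a pair have laws at total variation distance at most $\frac18$ under the two priors. In the small case the distance is at most $T\theta\le\frac18$.

Otherwise, by exchangeability it suffices to compare the numbers of moves to each state. The laws $\mathrm{Bin}(T,r)$ and $\mathrm{Poi}(Tr)$ are at distance at most $r$ (Barbour and Hall, 1984). At a cost of $\frac1{32}$ under each prior, we may therefore replace these numbers by independent Poisson variables with means $T\theta Y_j\le\frac14$. Expand $e^{-y}y^k/k!$ in powers of $y$. The terms of degree at most $L$ have equal expectations under the two priors. So for each $j$, the two Poisson mixtures are at distance at most $\sum_{t>L}2^t4^{-t}/t!\le2^{-L}$. The total distance is at most $\frac1{16}+S2^{-L}\le\frac18$.

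④ **Finally**, let $T_I$ be the number of plays of $I$. If all pairs used $\mu_0$, then $I$ would be independent of the trajectory and $\mathbb P(T_I\ge T)\le n/(K'T)\le\frac18$. This event depends on pair $I$ only through its first $T$ outcomes. By ③, in our random MDP $\mathbb P(T_I<T)\ge\frac34$. On this event $T_I/n\le\frac16$, so $1/e-\phi(T_I/n)\ge\frac1{16}$.

Playing $I$ and returning by de Bruijn actions gives a stationary distribution with $\lambda_I\ge\frac12$. Mixing it with the uniform distribution on the de Bruijn pairs gives $\lambda_I=1/e$. Hence $H^\star\ge V_I/e$, and
$$H^\star-H(\tilde\lambda_n)\ge V_I\big(1/e-\phi(T_I/n)\big)-\max_{i\ne I}V_i\cdot\log K .$$
The first term is always nonnegative. By (3), the average regret is at least $\frac3{64}v-\frac1{64}v$. In both cases $\sqrt\eta\ge cL^{-3}$, so $v=\frac{\sqrt\eta}{4L}\sqrt{S/T}\ge cL^{-4}S\sqrt{A/n}$. ∎

### C.2 Two Lemmas for Thm. 4

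We write $O_*(\cdot)$ to hide fixed polynomials in $D,S,A$ and $\log n$. When $n\ge(DSA)^C$ with $C$ large, each of the finitely many such factors below is at most $n^{1/30}$. For $x\in\mathbb R_+^S$ and $\lambda\in\mathbb R_+^K$, let $x\lambda$ be the vector $(x_{s(i)}\lambda_i)_i$.

With the notation of Prop. 1, define for every probability vector $\lambda$
$$B(\lambda):=H^\star-H(\lambda)-\langle h,\operatorname{div}_p\lambda\rangle=\sum_iB_i(\lambda_i).\tag{4}$$
Here $B_i(t)=V_i\big(t\log(t/\lambda_i^\star)-t+\lambda_i^\star\big)$ if $V_i>0$, and $B_i(t)=\psi_it$ otherwise. Each $B_i$ is convex and nonnegative, $B(\lambda^\star)=0$, and $\max B=O_*(1)$.

**Lemma 3.** *Let $0\le\epsilon\le\frac14$.*

*1) For all $t\ge0$, $\ \epsilon V_i|t-\lambda_i^\star|\le\frac12B_i(t)+4\epsilon^2t$.*

*2) If $x\in[1,1+\epsilon]^S$, then $B(x\lambda/|x\lambda|)\le2B(\lambda)+5\epsilon^2$.*

*Proof.* Let $d:=|\sqrt t-\sqrt{\lambda_i^\star}|$. The inequality $\log u\ge2(1-u^{-1/2})$ gives $B_i(t)\ge V_id^2$. Moreover $\epsilon|t-\lambda_i^\star|\le2\epsilon d\sqrt t+\epsilon d^2\le d^2/2+4\epsilon^2t$. Since $V_i\le1$, this proves 1).

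In 2), each coordinate is multiplied by some $u$ with $|u-1|\le\epsilon$. We have
$$B_i(ut)=uB_i(t)+V_it\,(u\log u-u+1)+V_i(u-1)(t-\lambda_i^\star).$$
Since $u\log u-u+1\le\epsilon^2$, part 1) bounds this by $2B_i(t)+5\epsilon^2t$. Now sum over $i$. ∎

The next lemma is used both for planning and for execution. For a matrix $N$, write $N(U,U'):=\sum_{s\in U,\,j\in U'}N_{sj}$.

**Lemma 4.** *Let $F$ and $N$ be nonnegative $S\times S$ matrices such that, at every state, the row sum and the column sum of $F$ agree. Let $x\in\mathbb R_+^S$ and $\alpha\in(0,1]$, and suppose that $\sum_{s,j}(\sqrt{N_{sj}}-\sqrt{x_sF_{sj}})^2\le\zeta$. Then there is a set $U$, containing every $s$ with $x_s\le1$ and no $s$ with $x_s\ge1+\alpha$, such that*
$$N(U,U^c)-N(U^c,U)\le9(S+1)\zeta/\alpha .$$

*Proof.* Let $\beta:=\alpha/(S+1)$. By pigeonhole, some interval $(u,u+\beta)\subset(1,1+\alpha)$ contains no $x_s$. Take $U:=\{s:x_s\le u\}$ and $f:=F(U,U^c)=F(U^c,U)$. The triangle inequality in $\ell_2$ gives
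$$\sqrt{N(U,U^c)}\le\sqrt{uf}+\sqrt\zeta,\qquad \sqrt{N(U^c,U)}\ge\sqrt{(u+\beta)f}-\sqrt\zeta .$$
As $u+\beta\le2$, the difference in the statement is at most $-\beta f+4\sqrt{2f\zeta}+\zeta\le8\zeta/\beta+\zeta$. ∎

### C.3 Proof of Thm. 4

① **First**, we define a good event. For each pair $i$, consider the sequence of all its outcomes and, for each episode, the sequence of its outcomes at scheduled steps. An outcome is assigned to a sequence before it is observed. Each sequence is therefore a prefix of an i.i.d. sequence with law $p_i$.

Apply the Chernoff bound in its relative entropy form, together with the fact that relative entropy dominates squared Hellinger distance. By a union bound, with probability at least $1-1/n$, the empirical law $\hat\mu$ of the first $t\le n$ terms of every such sequence satisfies, for all $j$,
$$\big|\sqrt{\hat\mu_j}-\sqrt{p_{ij}}\big|\le\sqrt{\ell/t},\qquad\big|\sqrt{1-\hat\mu_j}-\sqrt{1-p_{ij}}\big|\le\sqrt{\ell/t}.\tag{5}$$
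It follows that
$$0\le V_i^+-V_i\le4\sqrt{S\ell/T_i},\qquad\|\hat p_i-p_i\|_1\le3V_i\sqrt{S\ell/T_i}+S\ell/T_i.\tag{6}$$
For the second bound, apply (5) to the smaller of $p_{ij}$ and $1-p_{ij}$, which is at most $2p_{ij}(1-p_{ij})$.

After initialization $T_i\ge n^{2/5}$, so $\|\hat p_i-p_i\|_1\le1/(4D)$. Fix a target state. Along the true shortest-path policy, the true expected hitting time has drift at most $-\frac12$ under $\hat p$. Hence $\hat p$ has diameter at most $2D$. Exchanging the roles of $p$ and $\hat p$, a trip takes at most $4D$ expected steps from any state. By Markov's inequality applied repeatedly, all trips last $O(D\log n)$ steps, except with probability $1/n$.

The good event is that these bounds and the guarantee of GOSPRL all hold. It has probability at least $1-3/n$. Applying (6) to the final counts proves the bound on $\mathcal W_n$. In ② and ③ we work on the good event and fix an episode.

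② **Second**, we show that the plan satisfies
$$B(\hat\lambda)\le15\alpha^2+8\sum_i\sqrt{S\ell/T_i}\,\phi(\hat\lambda_i)+4n^{2/5}Z(\hat\lambda).\tag{7}$$
We start by constructing an element of $\Lambda^{(\hat p)}$ close to $\lambda^\star$. By Brouwer's theorem, the map that sends $x$ to the projection of $x+\operatorname{div}_{\hat p}(x\lambda^\star)$ on $[1,1+\alpha]^S$ has a fixed point $x$. Let $d:=\operatorname{div}_{\hat p}(x\lambda^\star)$. Then $d_s<0$ only if $x_s=1$, and $d_s>0$ only if $x_s=1+\alpha$.

Apply Lem. 4 to $F_{sj}=\sum_{i:s(i)=s}\lambda_i^\star p_{ij}$ and $N_{sj}=x_s\sum_{i:s(i)=s}\lambda_i^\star\hat p_{ij}$. Summing over actions can only decrease the Hellinger distance, so (5) allows $\zeta=2S\ell Z(\lambda^\star)$. The resulting set $U$ contains all the negative entries of $d$ and none of the positive ones. Since $d$ sums to zero,
$$\tfrac12\|d\|_1=N(U,U^c)-N(U^c,U)=O_*(n^{1/3})\,Z(\lambda^\star).$$
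Route the positive part of $d$ to its negative part along shortest paths of $\hat p$. The expected visit counts form a vector $r\ge0$ with $\operatorname{div}_{\hat p}r=-d$ and $|r|\le D\|d\|_1$. Since $Z(\lambda^\star)\le n^{-2/5}$, we have $|r|\le\frac12$. Thus $\lambda':=(x\lambda^\star+r)/|x\lambda^\star+r|$ belongs to $\Lambda^{(\hat p)}$ and satisfies $\lambda'\ge\lambda^\star/2$. By convexity and Lem. 3,
$$B(\lambda')\le5\alpha^2+|r|\max B\le5\alpha^2+O_*(n^{1/3})\,Z(\lambda').\tag{8}$$

Both $\hat\lambda$ and $\lambda'$ are stationary for $\hat p$, so (4) gives
$$B(\hat\lambda)=B(\lambda')+H(\lambda')-H(\hat\lambda)+\sum_i(\hat\lambda_i-\lambda_i')(\hat p_i-p_i)h .$$
By the optimality of $\hat\lambda$ and (6),
$$H(\lambda')-H(\hat\lambda)\le4\sum_i\sqrt{S\ell/T_i}\,\phi(\hat\lambda_i)+n^{2/5}\big(Z(\hat\lambda)-Z(\lambda')\big).$$
Also by (6), $|(\hat p_i-p_i)h|\le\epsilon_iV_i+O_*(1/T_i)$, where $\epsilon_i:=3\|h\|_\infty\sqrt{S\ell/T_i}\le\frac14$. We apply part 1) of Lem. 3 at $t=\hat\lambda_i$ and at $t=\lambda_i'$. This is the step that requires the weights to be the noise. It gives
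$$\sum_i(\hat\lambda_i-\lambda_i')(\hat p_i-p_i)h\le\tfrac12B(\hat\lambda)+\tfrac12B(\lambda')+O_*(1)\big(Z(\hat\lambda)+Z(\lambda')\big).$$
Combine the last three displays with (8). The coefficient of $Z(\lambda')$ is $O_*(n^{1/3})-n^{2/5}\le0$, and that of $Z(\hat\lambda)$ is at most $2n^{2/5}$. Rearranging proves (7).

③ **Third**, we bound the number of trips. Progress never decreases, and throughout the episode
$$x_{s(i)}\nu_i\le X_i\le x_{s(i)}\nu_i+1.\tag{9}$$
Consider a moment at which a trip to a state $s_0$ begins. Let $X_{ij}$ count the scheduled transitions from pair $i$ to state $j$ so far in the episode. We pass from $X_{ij}$ to $X_ip_{ij}$ by (5), then to $x_{s(i)}\nu_ip_{ij}$ by (9), then to $x_{s(i)}\nu_i\hat p_{ij}$ by (5) and $\nu_i\le T_i$. This gives
$$\Big|\sqrt{X_{ij}}-\sqrt{x_{s(i)}\nu_i\hat p_{ij}}\Big|\le\sqrt\ell+1+\sqrt{2\ell}.$$
So Lem. 4 applies to $N_{sj}=\sum_{i:s(i)=s}X_{ij}$ and $F_{sj}=\sum_{i:s(i)=s}\nu_i\hat p_{ij}$, with $\zeta=12SK\ell$. The resulting set $U$ contains $s_0$.

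The trips cut the scheduled steps into runs. Every run so far ended at a state with progress $1+\alpha$, hence outside $U$. Thus $N(U,U^c)-N(U^c,U)$ equals the number of runs that started in $U$. This is at least the number of earlier trips to $s_0$. Each state is therefore the target of $O_*(1/\alpha)$ trips, and all trips together take $O_*(n^{1/3})$ steps.

In particular, the episode lasts at most $(1+\alpha)n'/2+O_*(n^{1/3})<n'$ steps, so it is completed. By (9), its vector of visit counts is $Y=x\nu+r'$, with $x\in[1,1+\alpha]^S$, $r'\ge0$ and $|r'|=O_*(n^{1/3})$. By convexity and part 2) of Lem. 3,
$$|Y|\,B(Y/|Y|)\le4\tau B(\hat\lambda)+10\tau\alpha^2+O_*(n^{1/3}).\tag{10}$$

④ **Finally**, we sum over episodes. Let $t_0\le n$ be the length of the initialization, and let $\lambda^+$ be the empirical frequency of the later steps. Since $H$ is concave and nonnegative, $nH(\tilde\lambda_n)\ge(n-t_0)H(\lambda^+)$. Writing $i_t$ for the pair played at time $t$, (4) gives
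$$n\big(H^\star-H(\tilde\lambda_n)\big)\le t_0\log K+(n-t_0)B(\lambda^+)+\sum_{t>t_0}\big(p_{i_t}h-h(s(i_t))\big).$$
The last sum telescopes in expectation and contributes at most $\|h\|_\infty=O_*(1)$. The complement of the good event contributes $O_*(1)$ to the other two terms. On the good event, $t_0=\tilde O(DKn_0)+O_*(1)$.

It remains to bound $(n-t_0)B(\lambda^+)$ on the good event. By convexity, it is at most the sum of (10) over the episodes, plus $O_*(n^{2/5})$ for the final arbitrary steps. Each episode doubles some count $T_i$ or halves $n'$, so there are at most $(K+1)\log_2n$ episodes.

In each episode, $\tau Z(\hat\lambda)\le K$ and $\tau\phi(\hat\lambda_i)\le\nu_i\log n+1$. Moreover $\nu_i\le T_i$ gives $\nu_i/\sqrt{T_i}\le3(\sqrt{T_i+\nu_i}-\sqrt{T_i})$, and $T_i$ grows by at least $\nu_i$ during the episode. The sum of $\nu_i/\sqrt{T_i}$ over all episodes and pairs is thus at most $3\sqrt{Kn}$. With (7), we obtain
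$$n\mathcal R_n\le C\sqrt{S\ell Kn}\,\log n+\tilde O(DKn_0)+O_*(n^{2/5}).$$
For $n\ge(DSA)^C$, the last term is smaller than the first. ∎
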